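\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Minimax Suboptimality of the EM Algorithm for Learning\\
Mixed Linear Regression with Three or More Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a symmetric mixture of two linear regressions, the EM algorithm attains the minimax rate at every signal-to-noise ratio (SNR). Its worst-case error is about $(d/n)^{1/4}$ with $n$ samples in dimension $d$. We prove that this optimality fails for every number of components $k\ge3$ when the weights are estimated. An error of order $(d/n)^{1/4}+n^{-1/(4k-2)}$ is always attainable. Yet there are weakly separated mixtures for which, with high probability, the sample likelihood has no local maximum within Wasserstein distance $c(d/n)^{1/(4k-4)}$ of the truth. The maximum likelihood estimator therefore has at least this error, and so does EM run to convergence from almost every initialization, however accurate. The loss is polynomial once $d$ is polynomially larger than $n^{1/(2k-1)}$. The exponent is sharp for these mixtures: an accurate local maximum exists once the SNR is larger by a polylogarithmic factor. The same results hold for Gaussian location mixtures.
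\end{abstract}

\section{Introduction}
The expectation-maximization (EM) algorithm \cite{DLR} is the usual way to fit a mixture model by maximum likelihood. Most of its theory concerns optimization: the likelihood has a maximum near the true parameter, and the task is to show that EM finds it.

When the components are weakly separated, the accuracy of that maximum is itself in question. Kwon, Ho and Caramanis \cite{KHC} settled the matter for a symmetric mixture of two linear regressions. At SNR $\eta\le1$, and up to logarithms, EM has error $\eta^{-1}\sqrt{d/n}$ above the critical scale $\eta\asymp(d/n)^{1/4}$ and error $(d/n)^{1/4}$ below it. Both rates are minimax optimal. The first open problem they list is the behavior of EM with $k$ weakly separated components.

There is a natural guess. With $k$ components, finding the span of the slopes costs $(d/n)^{1/4}$, and resolving the components inside that span costs $n^{-1/(4k-2)}$. Only the first term involves the dimension. One would expect a well-initialized EM to attain their sum.

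\textbf{Our contributions:} We show that this guess is false for every $k\ge3$.
\begin{enumerate}
\item \textbf{Low SNR regime.} If the slopes lie on a line and the SNR $\eta$ is a small multiple of $(d/n)^{1/(4k-4)}$, then every stationary point within distance $c\eta$ of the truth is a strict saddle. The maximum likelihood estimator (MLE) has error at least $c\eta$, and so does EM from almost every start.
\item \textbf{Middle SNR regime.} If $\eta$ exceeds both this scale and $n^{-1/(4k-2)}$ by a polylogarithmic factor, then there is a local maximum with error $o(\eta)$, and EM attains this error from an open set of starts.
\item \textbf{Gaussian mixtures.} Both statements hold for Gaussian location mixtures. Hence the MLE misses the minimax rate of Doss, Wu, Yang and Zhou \cite{DWYZ}.
\end{enumerate}
In terms of sample size, accuracy $\delta$ is attainable with $n\asymp d\delta^{-4}+\delta^{-(4k-2)}$, whereas maximum likelihood requires $n\gtrsim d\delta^{-(4k-4)}$. The cause is overfitting. The likelihood gains more by using one of its $k$ components to fit noise in an irrelevant direction than by using it to resolve the truth.

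\subsection{Prior Art}
Local guarantees for EM were developed in \cite{BWY} and extended to many well-separated regressions in \cite{KC}. For two symmetric components, global convergence and rates under weak separation are treated in \cite{KQCCD,DHKJWY,WZ,KHC}, and unknown weights in \cite{LH}. Global convergence for univariate Gaussian mixtures with free weights is the subject of \cite{Uni}. The obstruction found here needs a growing dimension and does not arise in that setting.

With three or more Gaussian components, the population likelihood can have bad local maxima \cite{JZBWJ}. These coexist with a good maximum, so a good initialization avoids them. In our examples the sample likelihood has no good local maximum at all.

The rate $n^{-1/(4k-2)}$ for univariate mixtures is due to Heinrich and Kahn \cite{HK}; see also \cite{WY}. The additive rate for high-dimensional Gaussian mixtures is due to \cite{DWYZ}, whose spectral and moment estimator is our benchmark. Polynomial-time learning of mixtures of regressions without separation is studied in \cite{Poly}. Many nuisance parameters are known to bias the MLE \cite{NS,SC}, but we know of no earlier result showing that it loses a polynomial factor in these two mixture models.

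Several of our tools are borrowed. Expanding a low-SNR likelihood in moments is standard; see \cite{KB}. Our limiting problem contains a random quadratic form with a random linear term, as studied in \cite{FLD}. The passage from saddles to EM trajectories follows \cite{AMA,JZBWJ,LPPSJR}.

\textbf{Organization:} Section~\ref{sec:main} states the results and discusses their tightness. Section~\ref{sec:sketch} explains the mechanism, and Section~\ref{sec:conc} concludes. Full proofs are in the appendices.

\section{Statistical rates of the EM algorithm}\label{sec:main}
\subsection{Problem setup}
We observe $n$ independent copies of $(X,Y)$, where
\[
Y=\ip{X}{\theta}+\text{noise},\qquad X\sim N(0,I_d),\quad \theta\sim\mu^*,\quad \text{noise}\sim N(0,1),
\]
and the three variables on the right are independent. The mixing measure $\mu^*$ has $k$ atoms, with $k$ fixed and known. We fit $\mu=\sum_{j=1}^kw_j\delta_{\theta_j}$ and measure error by the Wasserstein distance $W_1(\mu,\mu^*)$. Let $\Omega$ be the set of parameters $(w,\theta)$ with positive weights summing to one. Up to a constant, the log-likelihood is
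\[
\ell(\mu)=\frac1n\sum_{i=1}^n\log\sum_{j=1}^kw_j e^{-(Y_i-\ip{X_i}{\theta_j})^2/2}.
\]
Let $p_{ij}\propto w_je^{-(Y_i-\ip{X_i}{\theta_j})^2/2}$, normalized over $j$. The EM iteration $\mu^{t+1}=M(\mu^t)$ is
\[
w_j\leftarrow\frac1n\sum_ip_{ij},\qquad
\theta_j\leftarrow\Big(\sum_ip_{ij}X_iX_i^\top\Big)^{-1}\sum_ip_{ij}Y_iX_i .
\]
An MLE is any maximizer of $\ell$ over measures with at most $k$ atoms in the unit ball, or in any larger set.

Fix distinct numbers $a_1,\dots,a_k\in[-1,1]$ and positive weights $\pi_1,\dots,\pi_k$ summing to one. Our instances are
\begin{equation}\label{eq:truth}
\mu^*=\sum_{j=1}^k\pi_j\,\delta_{\eta a_ju},\qquad \|u\|=1,
\end{equation}
and we call $\eta$ the SNR. Throughout, $n\to\infty$ and
\begin{equation}\label{eq:regime}
(\log n)^A\le d\le n/(\log n)^A,
\end{equation}
where $A=A(k)$ is a sufficiently large constant. ``With high probability'' means with probability tending to one.

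\subsection{Main results}
We first record what is attainable. The following is the estimator of \cite{DWYZ}, adapted to regression in Appendix~\ref{app:bench}.

\begin{proposition}\label{prop:bench}
There is an estimator $\widehat\mu$ with $W_1(\widehat\mu,\mu^*)=O_P\big((d/n)^{1/4}+n^{-1/(4k-2)}\big)$, uniformly over all $\mu^*$ with at most $k$ atoms in the unit ball.
\end{proposition}

Our first theorem shows that neither the MLE nor EM has this guarantee.

\begin{theorem}[Low SNR regime]\label{thm:low}
Let $k\ge3$. There are constants $c,\tau_0>0$, depending only on $(a,\pi)$, with the following property. Fix $\tau\in(0,\tau_0]$, and let $\mu^*$ be given by \eqref{eq:truth} with
\[
\eta=\tau^{1/(2k-2)}\,(d/n)^{1/(4k-4)} .
\]
Then the following hold with high probability.

(a) At every stationary point $\mu$ of $\ell$ with $W_1(\mu,\mu^*)\le c\eta$, the Hessian of $\ell$ has a positive eigenvalue. In particular, every local maximizer and every MLE has error greater than $c\eta$.

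(b) For Lebesgue-almost every $\mu^0\in\Omega$, the EM iterates satisfy
\[
\liminf_{t\to\infty}W_1(\mu^t,\mu^*)\ge c\eta .
\]
\end{theorem}

The proof is sketched in Section~\ref{sec:sketch} and given in Appendix~\ref{app:low}. Part (b) covers every initialization that has a density given the data. One example is the true parameter plus an arbitrarily small random perturbation. Restarts do not help either.

The lower bound dominates the rate of Proposition~\ref{prop:bench} whenever $d\gg n^{1/(2k-1)}$. For $d\ge n^{(2k-3)/(2k-1)}$ it is the $(k-1)$-st root of that rate. For instance, with $k=3$ and $d=n^{3/5}$, error $n^{-1/10}$ is attainable, while EM and the MLE have error at least of order $n^{-1/20}$.

Our second theorem shows that the failure stops at this scale.

\begin{theorem}[Middle SNR regime]\label{thm:mid}
Let $k\ge3$, let $c$ be as above, and let $\mu^*$ be given by \eqref{eq:truth} with
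\[
(\log n)^A\max\big\{(d/n)^{1/(4k-4)},\,n^{-1/(4k-2)}\big\}\le\eta\le(\log n)^{-A}.
\]
There is $C=C(k)$ such that the following hold with high probability.

(a) Every stationary point $\mu$ with $W_1(\mu,\mu^*)\le c\eta$ satisfies
\begin{equation}\label{eq:mid}
W_1(\mu,\mu^*)\le(\log n)^C\Big(\eta^{-(2k-3)}\sqrt{d/n}+\eta^{-(2k-2)}/\sqrt n\Big)=o(\eta).
\end{equation}

(b) Some local maximizer satisfies \eqref{eq:mid}. Moreover, from every start in a nonempty open subset of $\Omega$, EM converges to a point satisfying \eqref{eq:mid}.
\end{theorem}

The proof is in Appendix~\ref{app:mid}.

\subsection{Tightness of the results}
\paragraph{The critical SNR:} Suppose $d\ge n^{1/(2k-1)}$. Up to logarithms, the two theorems identify $(d/n)^{1/(4k-4)}$ as the largest SNR in the weakly separated range at which the likelihood fails to resolve \eqref{eq:truth}. Formally setting $k=2$ gives the critical scale $(d/n)^{1/4}$ of \cite{KHC}, and the first term of \eqref{eq:mid} becomes their rate $\eta^{-1}\sqrt{d/n}$. Two is the only value of $k$ for which this scale coincides with the cost of finding the span of the slopes.

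\paragraph{The worst case for the MLE:} The usual entropy argument bounds the Hellinger error of the MLE by $\sqrt{d/n}$ up to logarithms. Moment comparison then gives an upper bound of about $(d/n)^{1/(4k-2)}$ in $W_1$; see \cite{DWYZ} for these tools in the Gaussian case. Theorem~\ref{thm:low} shows that this seemingly wasteful bound is close to the truth. We do not determine the exact worst-case exponent over all mixing measures.

\paragraph{Early stopping:} The guarantees of \cite{KHC} hold at all iterations beyond a stated time. Theorem~\ref{thm:low} rules out minimax guarantees of that form for $k\ge3$. It does not address rules that stop EM before convergence, and we do not bound iteration counts.

\subsection{Extension to Gaussian mixtures}
Consider instead observations $X\sim\int N(\theta,I_d)\,\mu^*(d\theta)$, with the corresponding likelihood and the EM updates for weights and means.

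\begin{theorem}\label{thm:gmm}
Theorems~\ref{thm:low} and~\ref{thm:mid} hold verbatim for Gaussian location mixtures.
\end{theorem}

The minimax rate in this model is $(d/n)^{1/4}+n^{-1/(4k-2)}$ \cite{DWYZ}. Under \eqref{eq:regime}, the MLE is therefore not rate optimal when $k\ge3$ and $d\gg n^{1/(2k-1)}$. The appendices treat both models together.

\section{Overview of Techniques in Main Theorems}\label{sec:sketch}
This section is informal. Put $\eps=\sqrt{d/n}$ and $\tau=\eta^{2k-2}/\eps$.

\subsection{Proof Sketch of Theorem \ref{thm:low}}
Write each fitted slope as $(\alpha_j,\beta_j)$, where $\alpha_j$ is its coordinate along the true line and $\beta_j$ is transverse. We use moments as coordinates: the first $2k-1$ moments of $\alpha$, and the vectors $\int\alpha^j\beta\,d\mu$ for $j<k$. A scaling identity shows that, at a stationary point near the truth, all these moments have error about $\eps$ or less.

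One pattern of transverse displacements then dominates, namely the pattern orthogonal to $1,\alpha,\dots,\alpha^{k-2}$. Let $\sqrt\eps\,v$ be its amplitude, with $v\in\R^{d-1}$. Let $h$ be the squared distance in $L^2(\mu)$ from $(\alpha/\eta)^{k-1}$ to the polynomials in $\alpha$ of lower degree, and let $h^*$ be its true value. Thus $h=0$ exactly when the fit has fewer than $k$ distinct positions along the line. After the other coordinates are optimized, $\ell/\eps^2$ is approximately a constant plus
\[
-c_1\tau^2(h-h^*)^2+\Big[\sigma v^\top\Gamma v-\omega\sigma^2\|v\|^4+\zeta\ip gv-\tfrac12\zeta^2\|v\|^2\Big],
\qquad \zeta^2=\kappa\tau h .
\]
Here $\Gamma$ behaves like a Wigner matrix and $g$ like an independent unit vector. The numbers $c_1,\sigma,\kappa$ are positive constants. The constant $\omega$ equals $4/3$ for regression and $1$ for Gaussian mixtures.

The maximum of the bracket over $v$ is the gain from fitting noise. For small $\zeta$ it is approximately
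\[
\frac1\omega-\frac{2-\omega}{4\sigma\omega}\,\zeta^2 .
\]
Since $\omega<2$, overfitting pushes $h$ toward zero with a force of order $\tau$. The signal restores $h$ with a force of order only $\tau^2$, so for small $\tau$ the two cannot balance. The proof derives this contradiction from the first- and second-order conditions alone, which is why it covers every local maximum.

\subsection{Proof Sketch of Theorem \ref{thm:mid}}
When $\tau$ is large, the scaling identity controls every coordinate except the moment of order $2k-1$. A uniform bound on the overfitting force in that direction is too large by a factor $\eta^{-1}$. We recover this factor by solving for the transverse displacement as a series in $\Gamma^ig$. These vectors are nearly uncorrelated with the noise terms that act on the last moment.

\section{Conclusion}\label{sec:conc}
The minimax optimality of EM for two regressions does not extend to three. The obstacle lies in the likelihood itself, so better initialization or better optimization cannot remove it. Estimating the subspace and the components on separate halves of the sample does remove it. Three questions remain. Is $(d/n)^{1/(4k-4)}+n^{-1/(4k-2)}$ the exact worst-case rate of the MLE? Can early stopping, or a penalty that cancels the overfitting force, make EM optimal? What is the critical scale when the weights are known?

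\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{BWY} S. Balakrishnan, M. J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. \emph{Ann. Statist.} 45, 2017.
\bibitem{BvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024. arXiv:2201.05142.
\bibitem{DLR} A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B} 39, 1977.
\bibitem{DWYZ} N. Doss, Y. Wu, P. Yang and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51, 2023.
\bibitem{DHKJWY} R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan and B. Yu. Singularity, misspecification and the convergence rate of EM. \emph{Ann. Statist.} 48, 2020.
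\bibitem{FLD} Y. V. Fyodorov and P. Le Doussal. Topology trivialization and large deviations for the minimum in the simplest random optimization. \emph{J. Stat. Phys.} 154, 2014.
\bibitem{HK} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.} 46, 2018.
\bibitem{JZBWJ} C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. \emph{NeurIPS}, 2016.
\bibitem{KB} A. Katsevich and A. S. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. \emph{Comm. Pure Appl. Math.} 76, 2023.
\bibitem{KC} J. Kwon and C. Caramanis. EM converges for a mixture of many linear regressions. \emph{AISTATS}, 2020.
\bibitem{KHC} J. Kwon, N. Ho and C. Caramanis. On the minimax optimality of the EM algorithm for learning two-component mixed linear regression. \emph{AISTATS}, 2021. arXiv:2006.02601.
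\bibitem{KQCCD} J. Kwon, W. Qian, C. Caramanis, Y. Chen and D. Davis. Global convergence of the EM algorithm for mixtures of two component linear regression. \emph{COLT}, 2019.
\bibitem{LPPSJR} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
\bibitem{LH} Z. Luo and A. Hashemi. Structural properties, cycloid trajectories and non-asymptotic guarantees of EM algorithm for mixed linear regression. arXiv:2511.04937, 2025.
\bibitem{NS} J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1948.
\bibitem{Shub} M. Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\bibitem{SC} P. Sur and E. J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci.} 116, 2019.
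\bibitem{WY} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.
\bibitem{WZ} Y. Wu and H. H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. \emph{Math. Stat. Learn.} 4, 2021.
\bibitem{Uni} Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.
\bibitem{Poly} Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
\end{thebibliography}

\appendix
\section{Additional Notations}\label{app:not}
Put $\eps=\sqrt{d/n}$, $\tau=\eta^{2k-2}/\eps$ and $T=\log n$. The symbol $\Ot$ hides a constant and a power of $\log n$. The power depends only on $k$. The constant may depend on $(a,\pi)$ and, in Theorem~\ref{thm:low}, on the fixed number $\tau$. In both theorems $\eps=O(\eta^4)$. We choose $A$ so large that each of the finitely many terms $\Ot(\eta+d^{-1/2})$ below is $o(1)$. In Theorem~\ref{thm:mid} the same applies to terms $\Ot(1/\tau+\eta^{1-2k}n^{-1/2})$.

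\paragraph{Likelihood ratios.} By rotation invariance, let $u$ be the first basis vector. Write $\theta=(\alpha,\beta)$ and $X=(S,x)$, with $\beta,x\in\R^{d-1}$. Set $U=(S,Y)$ for regression and $U=S$ for Gaussian mixtures. Let $P_0$, $P_*$ and $P_n$ denote expectation under $\theta=0$, under the truth, and under the empirical law. Under $P_0$ and $P_*$, the vector $x$ is standard Gaussian and independent of $U$. We write $\ip\cdot\cdot_0$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(P_0)$.

The likelihood ratio of one component against $P_0$ is $L_\theta=\exp(Y\ip X\theta-\ip X\theta^2/2)$ for regression, and $L_\theta=\exp(\ip X\theta-\|\theta\|^2/2)$ for Gaussian mixtures. Let $L=\int L_\theta\,d\mu$ and $L_*=\int L_\theta\,d\mu^*$. Then $\ell=P_n\log L$ up to a constant. The generating function of the Hermite polynomials $\He_l$ gives
\begin{equation}\label{eq:taylor}
L_\theta=\sum_{l\ge0}\alpha^l\phi_l+\sum_{j\ge0}\alpha^j\psi_j\ip\beta x+\Xi_0(\beta,\beta)+\alpha\,\Xi_1(\beta,\beta)+\cdots .
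\end{equation}
The omitted terms have order $\alpha^2\|\beta\|^2$ or $\|\beta\|^3$. Here
\[
\Xi_i(e,f)=\xi_i\cdot\big(\ip ex\ip fx-(1-\iota)\ip ef\big),
\]
and the coefficients are as follows.
\[
\begin{array}{l|ccccc}
&\phi_l&\psi_j&\xi_0&\xi_1&\iota\\\hline
\text{regression}&\He_l(Y)S^l/l!&\He_{j+1}(Y)S^j/j!&\He_2(Y)/2&\He_3(Y)S/2&1\\
\text{Gaussian}&\He_l(S)/l!&\He_j(S)/j!&1/2&S/2&0
\end{array}
\]
Set $\sigma=\|\xi_0\|_0$, $\kappa=\|\psi_{k-1}\|_0^2$ and $\omega=1+\iota/3$.

The $\phi_l$ are mutually orthogonal, and so are the $\psi_j$. Functions odd in $x$ are orthogonal to functions even in $x$. Also $\Xi_0\perp\Xi_1$, and $\Xi_i\perp\phi_l$ unless $l=i+2$. The formula for Gaussian fourth moments gives
\begin{equation}\label{eq:inner}
\begin{gathered}
\ip{\Xi_0(e,f)}{\Xi_0(v,v)}_0=\sigma^2\big(2\ip ev\ip fv+\iota\ip ef\|v\|^2\big),\\
\ip{\Xi_0(e,f)}{\phi_2}_0=\iota\sigma^2\ip ef,\qquad
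\|\Xi_0(v,e)\|_0^2=\sigma^2\|v\|^2\|e\|^2\ \text{ if } e\perp v .
\end{gathered}
\end{equation}
For regression, $\|\phi_2\|_0^2=3\sigma^2$.

\paragraph{Moment coordinates.} Define
\[
s_l=\sum_iw_i(\alpha_i/\eta)^l-\sum_i\pi_ia_i^l\quad(1\le l\le 2k-1),\qquad
b_j=\sum_iw_i(\alpha_i/\eta)^j\beta_i\quad(0\le j\le k-1).
\]
By Hermite interpolation, the map $(w,\alpha/\eta)\mapsto s$ has an invertible derivative at $(\pi,a)$. It is therefore an analytic diffeomorphism near that point. Inverting a Vandermonde matrix gives $\beta_i=\sum_jc_{ij}(s)b_j$, with analytic $c_{ij}$ that do not depend on $n$, $d$ or $\eta$.

Write $|s|=\max_l|s_l|$ and $|b|=\max_j\|b_j\|$. For a small constant $r=r(a,\pi)\le1/2$, let
\[
\cN=\{|s|\le r,\ |b|\le r\eta\}.
\]
This is a compact subset of $\Omega$. On it the atoms are distinct and $W_1(\mu,\mu^*)\lesssim\eta|s|+|b|$.

Conversely, suppose $W_1(\mu,\mu^*)\le c\eta$ with $c$ small. Each true atom then has a fitted atom within distance $O(c\eta)$. These fitted atoms are distinct, so there are no others, and their weights are within $O(c)$ of the true ones. We fix $c$ so that every such $\mu$ lies in the interior of $\cN$ after relabeling.

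Let $H=\big(\sum_mw_m(\alpha_m/\eta)^{i+j}\big)_{0\le i,j<k}$ and $h=1/(H^{-1})_{k-1,k-1}$. On $\cN$ we have $h\asymp1$. The coordinate $s_{2k-2}$ enters only the corner entry of $H$, so $\partial h/\partial s_{2k-2}=1$. The coordinate $s_{2k-1}$ does not enter $H$. The Vandermonde factorization of $H$ gives $\sum_iw_i\beta_i\beta_i^\top=\sum_{i,j}(H^{-1})_{ij}b_ib_j^\top$. The leading part of $L-L_*$ is thus $F=F_0+F_1+F_2$, where
\[
F_0=\sum_{l=1}^{2k-1}\eta^ls_l\phi_l,\qquad
F_1=\sum_{j=0}^{k-1}\eta^j\psi_j\ip{b_j}x,\qquad
F_2=\sum_{i,j}(H^{-1})_{ij}\,\Xi_0(b_i,b_j).
\]
We measure its size by
\[
N=\sum_l\eta^l|s_l|+\sum_j\eta^j\|b_j\|+|b|^2 .
\]

\paragraph{Directions and test functions.} Dots denote derivatives along a straight line in the coordinates $(s,b)$, with velocity satisfying $|\dot s|,|\dot b|\le1$. Coordinates of the velocity that we do not mention are zero. Given a point and a direction, let $V\subset\R^{d-1}$ be a subspace of dimension $k+1$ containing all $b_j$ and $\dot b_j$. Such a subspace exists for every direction we use. Let $x_V$ be the projection of $x$ onto $V$.

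We call $(U,x)$ an \emph{inlier} if $\|U\|\le2T$ and $\|x_V\|\le2T$. A \emph{test function of size $\delta$} is a polynomial in $(U,x_V)$ of degree at most $4k$ in $U$ and at most two in $x_V$, whose coefficients in an orthonormal basis of $V$ are bounded by $\delta$. For such a function $G$, put
\[
\cR(G)=(P_n-P_*)G-\ip GF_0 .
\]

\paragraph{Noise terms.} Define
\begin{align*}
g&=\frac1{\sqrt{\kappa nd}}\sum_i\psi_{k-1}(U_i)x_i,&
\Gamma&=\frac1{\sigma\sqrt{nd}}\sum_i\xi_0(U_i)(x_ix_i^\top-I),\\
g'&=\frac1{\sqrt{nd}}\sum_i\psi_k(U_i)x_i,&
\Gamma'&=\frac1{\sqrt{nd}}\sum_i\xi_1(U_i)(x_ix_i^\top-I).
\end{align*}
With high probability $\max_i\|U_i\|\le T$. By Chebyshev's inequality, also $(P_n-P_*)q(U)=\Ot(n^{-1/2})$ for each of the finitely many fixed polynomials $q$ that we use. We always work on this event. Note that $n^{-1/2}=\eps d^{-1/2}$. By definition,
\begin{equation}\label{eq:noise}
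\begin{aligned}
(P_n-P_*)\big[\psi_{k-1}\ip ex\big]&=\eps\sqrt\kappa\,\ip ge,\\
(P_n-P_*)\,\Xi_0(e,f)&=\eps\sigma\,e^\top\Gamma f+\iota\ip ef\,(P_n-P_*)\xi_0 .
\end{aligned}
\end{equation}
The same identities hold for $\psi_k$ and $\Xi_1$, with $g',\Gamma',\xi_1$ in place of $\sqrt\kappa g,\sigma\Gamma,\xi_0$.

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
We use five lemmas, proved in Appendices~\ref{app:def} and~\ref{app:conc}. They hold in both models and under the hypotheses of either theorem.

\begin{lemma}\label{lem:taylor}
Let $D=\sum_l\eta^l|\dot s_l|+\sum_j\eta^j\|\dot b_j\|+|b||\dot b|+(\eta^{k-1}|b|+|b|^2)|\dot s|$. Uniformly over $\cN$ and over inliers,
\[
L=1+\Ot(\eta),\qquad L-L_*=F+\Ot(\eta N),\qquad \dot L=\dot F+\Ot(\eta D).
\]
If $\dot s=0$, then also $\ddot L=\ddot F+\Ot(\eta|\dot b|^2)$.
\end{lemma}

\begin{lemma}\label{lem:score}
With high probability, the following hold simultaneously for all points of $\cN$, all directions and subspaces $V$ as above, all $\delta\in[1/n,1]$, and all test functions $G,G_2$ of size $\delta$.
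\begin{enumerate}
\item[(i)] $(P_n-P_*)G=\Ot(\eps\delta)$.
\item[(ii)] Let $\varrho=\sum_l\eta^l|\dot s_l|+|b||\dot s|+|\dot b|$. If $|\dot L-G|\le\eta\delta$ on inliers, then
\[
\dot\ell=\cR(G)+\Ot\big(\eta\delta(N+\eps)+\eps^2\varrho\big).
\]
\item[(iii)] If moreover $\dot s=0$ and $|\ddot L-G_2|\le\eta\delta$ on inliers, then
\[
\ddot\ell\ge\cR(G_2)-\|G\|_0^2-\Ot\big(\eta\delta(N+\eps+\delta)+\eps^2|\dot b|^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:loc}
If $r$ is small enough, then with high probability $N=\Ot(\eps)$ at every point of $\cN$ where $\dot\ell\ge0$ in the direction $(\dot s,\dot b)=(2s,b)$.
\end{lemma}

\begin{lemma}\label{lem:rmt}
With high probability, $\|g\|\le2$, $\|\Gamma\|\le2+o(1)$, and the second largest eigenvalue of $\Gamma$ is at least $2-o(1)$. Moreover,
\begin{equation}\label{eq:border}
2\ip gz\le1+z^\top(2I-\Gamma)z+o(1)(1+\|z\|^2)\qquad\text{for all }z\in\R^{d-1}.
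\end{equation}
\end{lemma}

\begin{lemma}\label{lem:em}
Almost surely, every EM sequence with a limit point in $\Omega$ converges to that point, and the point is stationary. Almost surely, too, the following set has Lebesgue measure zero: the starts from which EM converges to a point with distinct atoms where $\nabla^2\ell$ has a positive eigenvalue.
\end{lemma}

\subsection{The Stationarity Conditions}
Suppose, for a contradiction, that some point of $\cN$ is stationary and has $\nabla^2\ell\preceq0$. Lemma~\ref{lem:loc} gives $N=\Ot(\eps)$. Since $\eta^{k-1}=\sqrt{\tau\eps}$, we have $\|b_j\|=\Ot(\eta\sqrt\eps)$ for $j\le k-2$. Define $v$ and $m$ by
\[
b_{k-1}=\sqrt{\eps h}\,v,\qquad \eta^2s_2=\eps m .
\]
Then $\|v\|$ and $|m|$ are $\Ot(1)$, and $F_2=\eps\,\Xi_0(v,v)$ up to a test function of size $\Ot(\eta\eps)$. Put $\zeta=\sqrt{\kappa\tau h}$.

We apply Lemma~\ref{lem:score} in three directions, where $e$ is an arbitrary unit vector:
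\[
\begin{array}{l|l}
\text{direction}&G\\\hline
\dot s_2=\eps/\eta^2&\eps\,\phi_2\\
\dot b_{k-1}=\sqrt{\eps h}\,e&\eps\sqrt{\tau h}\,\psi_{k-1}\ip ex+2\eps\,\Xi_0(v,e)\\
\dot s_{2k-2}=1&\tau\eps\,\phi_{2k-2}-\eps h^{-1}\Xi_0(v,v)
\end{array}
\]
In the first row $\eps/\eta^2=O(\eta^2)$, so the derivative of $F_2$ is negligible. In every row $D=\Ot(\eps)$, $\varrho=\Ot(\eta)$, and $\dot F=G+\Ot(\eta\eps)$ on inliers. By Lemma~\ref{lem:taylor} we may take $\delta=\Ot(\eps)$. Stationarity therefore gives $\cR(G)=\Ot(\eta\eps^2)$ in each case.

For regression, the first direction and \eqref{eq:inner} give $3m+\|v\|^2=\Ot(\eta+d^{-1/2})$. For Gaussian mixtures $\iota=0$, and $m$ plays no role. By \eqref{eq:inner} and \eqref{eq:noise}, in both models
\[
\eps^{-1}\cR\big(\Xi_0(e,f)\big)=e^\top Kf+\Ot(\eta+d^{-1/2})\|e\|\|f\|,
\]
where
\[
K=\sigma\Gamma-2\sigma^2vv^\top-\tfrac23\iota\sigma^2\|v\|^2I .
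\]
The second direction now gives, in Euclidean norm,
\begin{equation}\label{eq:first}
\zeta g-\zeta^2v+2Kv=o(1).
\end{equation}
With $\Lambda=\zeta^2+4\omega\sigma^2\|v\|^2$, this reads
\begin{equation}\label{eq:first2}
(\Lambda I-2\sigma\Gamma)v=\zeta g+o(1).
\end{equation}
Since $\|\Gamma\|$ and $\|g\|$ are bounded, \eqref{eq:first2} implies $\|v\|=O(1)$.

Because $k\ge3$, the function $\phi_{2k-2}$ is orthogonal to $\Xi_0$. The third direction therefore gives
\begin{equation}\label{eq:hdir}
h^{-1}v^\top Kv=-\tau^2\|\phi_{2k-2}\|_0^2\,s_{2k-2}+o(1).
\end{equation}

Finally, choose a unit vector $e\perp v$ in the span of the top two eigenvectors of $\Gamma$. Apply Lemma~\ref{lem:score}(iii) in the second direction, with $G_2=\ddot F=2\eps\,\Xi_0(e,e)$. We obtain
\[
0\ge\eps^{-2}\ddot\ell\ge2e^\top Ke-\zeta^2-4\sigma^2\|v\|^2-o(1)=2\sigma e^\top\Gamma e-\Lambda-o(1).
\]
By Lemma~\ref{lem:rmt},
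\begin{equation}\label{eq:second}
\Lambda\ge4\sigma-o(1).
\end{equation}

\subsection{The Conditions Are Incompatible}
Take the inner product of \eqref{eq:first2} with $v$ and use \eqref{eq:second}. This gives
\[
\zeta\ip gv\ge2\sigma\,v^\top(2I-\Gamma)v-o(1).
\]
The number $\zeta$ is bounded away from zero because $\tau$ is fixed. Applying \eqref{eq:border} with $z=2\sigma v/\zeta$ yields
\[
\frac{4\sigma}\zeta\ip gv\le1+\frac{4\sigma^2}{\zeta^2}v^\top(2I-\Gamma)v+o(1)\le1+\frac{2\sigma}\zeta\ip gv+o(1).
\]
Hence $\ip gv\le\zeta/(2\sigma)+o(1)$.

Choose $\tau_0$ so small that $\zeta^2\le\sigma/2$ throughout $\cN$. Since $\omega\le4/3$, inequality \eqref{eq:second} gives
\[
\|v\|^2\ge\frac{4\sigma-\zeta^2}{4\omega\sigma^2}-o(1)\ge\frac{21}{32\sigma}-o(1).
\]
Now take the inner product of \eqref{eq:first} with $v$:
\[
v^\top Kv=\tfrac12\big(\zeta^2\|v\|^2-\zeta\ip gv\big)+o(1)\ge\frac{5\zeta^2}{64\sigma}-o(1).
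\]
Together with \eqref{eq:hdir} and $|s_{2k-2}|\le1$, this gives
\[
\frac{5\kappa\tau}{64\sigma}\le\tau^2\|\phi_{2k-2}\|_0^2+o(1).
\]
This is false for large $n$ if $\tau_0$ is small enough. So every stationary point of $\cN$ has a positive Hessian eigenvalue. An MLE with error at most $c\eta$ would be a local maximizer in the interior of $\cN$, which is impossible. This proves part (a).

For part (b), suppose $\liminf_tW_1(\mu^t,\mu^*)<c\eta$. After relabeling, the sequence has a limit point in the compact set $\cN$. By Lemma~\ref{lem:em} it converges to this point, which is stationary and hence a strict saddle. By the same lemma, such starts form a null set. \qed

\section{Proof of Theorem \ref{thm:mid}}\label{app:mid}
Here $\tau\ge(\log n)^A$. We need one more estimate, proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:orth}
With high probability, $\|g'\|+\|\Gamma'\|=\Ot(1)$ and, for all $0\le i,j\le\log n$,
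\[
|\ip{g'}{\Gamma^ig}|+|\ip{\Gamma^ig}{\Gamma'\Gamma^jg}|\le3^{i+j}\,\Ot(\eta+d^{-1/2}).
\]
\end{lemma}

\subsection{The Force on the Last Moment}
Consider a point of $\cN$ with $N=\Ot(\eps)$ at which all partial derivatives of $\ell$ vanish, except possibly the one in $s_{2k-1}$. We claim that
\begin{equation}\label{eq:top}
\frac{\partial\ell}{\partial s_{2k-1}}=-\|\phi_{2k-1}\|_0^2\,\eta^{4k-2}s_{2k-1}+\Ot\big(\eta^{2k-1}(\eta\eps+n^{-1/2})\big).
\end{equation}
We have $\|b_j\|=\Ot(\eps\eta^{-j})$, and so $|b|=\Ot(\eta^{k-1})$ and $|b|^2=\Ot(\eps)$. Put $z=\eta^{k-1}b_{k-1}/\eps$, so that $\|z\|=\Ot(1)$.

\paragraph{The third moment.} Take $\dot s_3=\eps/\eta^3\le\eta$ and $G=\eps\phi_3$. Lemma~\ref{lem:score} applies with $\delta=\Ot(\eps)$ and gives $\cR(\phi_3)=\Ot(\eta\eps)$. Hence
\begin{equation}\label{eq:third}
\eta^3s_3=\Ot(\eta\eps+n^{-1/2}).
\end{equation}

\paragraph{The transverse displacement.} For a unit vector $e$, take $\dot b_{k-1}=\eps\eta^{1-k}e$ and
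\[
G=\eps\,\psi_{k-1}\ip ex+2\eps(\tau h)^{-1}\Xi_0(z,e).
\]
Again $\delta=\Ot(\eps)$ is admissible, and $\cR(G)=\Ot(\eta\eps^2)$. Also $F_2=\eps(\tau h)^{-1}\Xi_0(z,z)$ up to a test function of size $\Ot(\eta\eps)$. By \eqref{eq:inner} and \eqref{eq:noise}, there is a scalar $\lambda=\kappa+\Ot(1/\tau)$ with
\[
\big(\lambda I-2\sigma(\tau h)^{-1}\Gamma\big)z=\sqrt\kappa\,g+\Ot(\eta).
\]
The Neumann series gives $z=\sum_{i\le\log n}c_i\Gamma^ig+\Ot(\eta)$, with scalars $|c_i|\lesssim10^{-i}$. Lemma~\ref{lem:orth} then gives
\begin{equation}\label{eq:small}
|\ip{g'}z|+|z^\top\Gamma'z|=\Ot(\eta+d^{-1/2}).
\end{equation}

\paragraph{The last moment.} Take $\dot s_{2k-1}=1$, so that $\dot F=\eta^{2k-1}\phi_{2k-1}$. We keep two further terms of \eqref{eq:taylor}, namely $\alpha^k\psi_k\ip\beta x$ and $\alpha\,\Xi_1(\beta,\beta)$. Their integrals against $\mu$ are
\[
\eta^k\psi_k\sum_jq_j(s)\ip{b_j}x\qquad\text{and}\qquad\eta\sum_{i,j}q_{ij}(s)\,\Xi_1(b_i,b_j),
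\]
for fixed analytic functions $q_j$ and $q_{ij}$. Summands that contain some $b_j$ with $j\le k-2$ contribute $\Ot(\eta^2\eps)=\Ot(\eta^{2k})$ to $\dot L$.

By Taylor's formula, as in the proof of Lemma~\ref{lem:taylor}, all remaining terms contribute
\[
\Ot(\eta^{2k}+\eta^{k+1}|b|+\eta^2|b|^2+|b|^3)=\Ot(\eta^{2k}),
\]
where we used $3k-3\ge2k$. Thus $\dot L=G+\Ot(\eta^{2k})$ on inliers, where
\[
G=\eta^{2k-1}\phi_{2k-1}+\eta\eps\big(c'\psi_k\ip zx+c''\,\Xi_1(z,z)\big)
\]
and $c',c''$ are bounded scalars.

Apply Lemma~\ref{lem:score} with $\delta=\Ot(\eta^{2k-1})$ and $\varrho=\Ot(\eta^2)$. Since $\eps\le\eta^{2k-2}$, its error term is $\Ot(\eta^{2k}\eps)$. By \eqref{eq:noise} and \eqref{eq:small},
\[
(P_n-P_*)G=\Ot\big(\eta^{2k-1}n^{-1/2}+\eta\eps(\eta\eps+n^{-1/2})\big).
\]
By orthogonality,
\[
\ip GF_0=\|\phi_{2k-1}\|_0^2\,\eta^{4k-2}s_{2k-1}+\Ot(\eta\eps\cdot\eta^3|s_3|).
\]
Now \eqref{eq:third} and $\eta\eps\le\eta^{2k-1}$ give \eqref{eq:top}.

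\subsection{Accuracy and Existence of a Local Maximum}
At a stationary point of $\cN$, Lemma~\ref{lem:loc} gives
\begin{equation}\label{eq:rest}
|s_l|=\Ot(\eps\eta^{2-2k})\quad(l\le2k-2),\qquad |b|=\Ot(\eps\eta^{1-k}).
\end{equation}
By \eqref{eq:top}, $|s_{2k-1}|=\Ot(\eps\eta^{2-2k}+\eta^{1-2k}n^{-1/2})$. Since $W_1\lesssim\eta|s|+|b|$, part (a) follows.

For part (b), consider any maximizer of $\ell$ over $\cN$. The direction $-(2s,b)$ is feasible, so Lemma~\ref{lem:loc} applies and \eqref{eq:rest} holds. The only constraint that can be active is therefore $|s_{2k-1}|\le r$, and all other partial derivatives vanish. If $|s_{2k-1}|=r$, then \eqref{eq:top} shows that decreasing $|s_{2k-1}|$ increases $\ell$. Hence all maximizers are interior. They are local maxima, they satisfy \eqref{eq:mid}, and they are fixed points of $M$.

For $\gamma>0$, let $\mathcal U=\{\mu\in\cN:\ell(\mu)>\max_{\cN}\ell-\gamma\}$. As $\gamma\to0$, this set shrinks to the compact set of maximizers. For small $\gamma$ it is therefore open, and $M(\mathcal U)\subset\cN$ by continuity. EM never decreases $\ell$, so $M(\mathcal U)\subset\mathcal U$. By Lemma~\ref{lem:em}, every sequence started in $\mathcal U$ converges to a stationary point of $\cN$. \qed

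\section{Deferred Lemmas}\label{app:def}
\subsection{Expansion of the Likelihood Ratio: Proof of Lemma \ref{lem:taylor}}
Fix an inlier. For $\|\theta\|=O(\eta)$ with $\beta\in V$, we have $|\log L_\theta|=O(\eta T^2)$. All derivatives of $L_\theta$ of bounded order in $(\alpha,\beta)\in\R\times V$ are $\Ot(1)$.

Apply Taylor's formula with integral remainder in $\beta$, to second order. Expand the three resulting coefficients in $\alpha$, to orders $2k-1$, $k-1$ and $0$ respectively. Substitute the coordinates $(s,b)$ and sum over the atoms. This gives
\[
L-L_*-F=\eta^{2k}\big(R_0(s)-R_0(0)\big)+\eta^kR_1(s)[b]+\eta R_2(s)[b,b]+R_3(s,b)[b,b,b].
\]
Here $R_i$ is an $i$-linear form on $V^k$. These forms and their first two derivatives are $\Ot(1)$. The claims follow by differentiating and using
\[
|b|\le\eta,\qquad \eta^{2k-1}|s|+\eta^{k-1}|b|\le N,\qquad \eta^{2k-1}|\dot s|+\eta^{k-1}|\dot b|\le D. \qed
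\]

\subsection{Localization: Proof of Lemma \ref{lem:loc}}
By orthogonality, $\|F_0\|_0\asymp\sum_l\eta^l|s_l|$ and $\|F_1\|_0\asymp\sum_j\eta^j\|b_j\|$. Also $\|F_2\|_0\lesssim|b|^2$.

Let $\Sigma=\sum_iw_i\beta_i\beta_i^\top$. The part of $F_0+F_2$ orthogonal to all functions of $U$ is $\xi_0(x^\top\Sigma x-\tr\Sigma)$. Its norm is $\sqrt2\sigma\|\Sigma\|_F\gtrsim|b|^2$. Hence $\|F_0+F_2\|_0\gtrsim|b|^2$, and the triangle inequality then gives $\|F_0+F_2\|_0\gtrsim\|F_0\|_0$.

In the direction $(2s,b)$ we have $\dot F=2(F_0+F_2)+F_1+E$. The term $E$ comes from differentiating $H^{-1}$ and satisfies $\|E\|_0\lesssim r|b|^2$. Since $F_1\perp F_0+F_2$, for small $r$ there is a constant $c_0>0$ with
\[
\ip{\dot F}F_0\ge2\|F_0+F_2\|_0^2+\|F_1\|_0^2-O(r)N^2\ge c_0N^2 .
\]
Here $D\lesssim N$ and $\varrho\lesssim\eta$. Apply Lemma~\ref{lem:score} with $G=\dot F$ and $\delta=\Ot(N+\eps)$:
\[
0\le\dot\ell\le-c_0N^2+\Ot\big(\eps(N+\eps)+\eta(N+\eps)^2\big).
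\]
Since $\Ot(\eta)=o(1)$, this forces $N=\Ot(\eps)$. \qed

\subsection{Limits of EM: Proof of Lemma \ref{lem:em}}
Almost surely the $X_i$ span $\R^d$. Then $M$ and $\ell$ are analytic on the convex set $\Omega$.

\paragraph{Convergence.} The EM surrogate is smooth and strongly concave on compact subsets of $\Omega$, and its gradient at $\mu$ is $\nabla\ell(\mu)$. Thus, locally uniformly,
\[
\ell(M\mu)-\ell(\mu)\gtrsim\|M\mu-\mu\|^2,\qquad\|\nabla\ell(\mu)\|\lesssim\|M\mu-\mu\|.
\]
In this proof the norms are Euclidean in $(w,\theta)$, and constants may depend on the data.

If $\bar\mu\in\Omega$ is a limit point, then $e_t=\ell(\bar\mu)-\ell(\mu^t)$ decreases to zero, so $\bar\mu$ is fixed and stationary. The {\L}ojasiewicz inequality gives $\gamma\in(0,1)$ with $|\ell(\bar\mu)-\ell|^{1-\gamma}\lesssim\|\nabla\ell\|$ near $\bar\mu$. Hence $\|\mu^{t+1}-\mu^t\|\lesssim e_t^\gamma-e_{t+1}^\gamma$ whenever $\mu^t$ is near $\bar\mu$. These bounds telescope, so the sequence converges to $\bar\mu$.

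\paragraph{Instability.} At a fixed point, the Jacobian of $M$ is $I_c^{-1}I_m$ and $\nabla^2\ell=I_m-I_c$ \cite{DLR}. Here $I_c\succ0$ is the negative Hessian of the surrogate. The quadratic form $I_m$ is
\[
\frac1n\sum_i\operatorname{Var}_{j\sim p_{i\cdot}}\big(\dot w_j/w_j+\dot\lambda_{ij}\big),
\]
where $\lambda_{ij}$ is $\log L_{\theta_j}$ at the $i$-th sample. If $\nabla^2\ell$ has a positive eigenvalue, then the Jacobian has an eigenvalue greater than one.

For regression, we show that $I_m\succ0$ when the atoms are distinct. If the form vanishes, then for each pair $j,l$ the polynomial
\[
\dot w_j/w_j-\dot w_l/w_l+(Y-\ip X{\theta_j})\ip X{\dot\theta_j}-(Y-\ip X{\theta_l})\ip X{\dot\theta_l}
\]
vanishes at all samples. Such polynomials form a family with $4d+1$ parameters. The data sets on which a nonzero member vanishes thus form a semialgebraic set of dimension at most $4d+1+nd<n(d+1)$, which is null. So the polynomial is identically zero. Its constant terms give $\dot w=0$. Its terms in $Y$ give $\dot\theta_j=\dot\theta_l$. What remains is $\ip X{\theta_l-\theta_j}\ip X{\dot\theta_j}\equiv0$, and so $\dot\theta=0$.

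\paragraph{Null sets.} If no saddle of the stated kind exists, there is nothing to prove. Otherwise the Jacobian determinant of $M$ is analytic and not identically zero. Preimages of null sets under $M$ are therefore null.

By the center-stable manifold theorem \cite[Theorem III.7]{Shub}, each such saddle has a neighborhood with the following property: the points whose orbits never leave it lie on a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover the saddles. The starts in question thus lie in a countable union of preimages of null sets.

For Gaussian mixtures, write $M=\Psi\circ\Phi$. The map $\Phi:\Omega\to\R^{(k-1)(d+1)}$ lists the slopes and intercepts of the log-odds of the components against the first one, and it is a submersion. Almost surely the $X_i$ affinely span $\R^d$, so the kernel of $I_m$ is the kernel of the derivative of $\Phi$. Hence $I_c^{-1}I_m$ has exactly $(k-1)(d+1)$ nonzero eigenvalues. They are the eigenvalues of the Jacobian of the analytic map $\Phi\circ\Psi$ at the corresponding fixed point. Apply the preceding argument to $\Phi\circ\Psi$ and pull the null set back by $\Phi$. \qed

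\section{Concentration of Measures}\label{app:conc}
Let $\mathbf X$ be the standard Gaussian matrix with rows $x_i^\top$.

\subsection{Derivatives of the Sample Likelihood: Proof of Lemma \ref{lem:score}}
Let $\chi=\chi_0(\|U\|/T)\,\chi_0(\|x_V\|/T)$. Here $\chi_0$ equals one on $[0,1]$, equals zero on $[2,\infty)$, and is linear in between. Put $J=1+\|x_V\|^2$.

\paragraph{Outliers.} By the Gaussian operator norm bound and a union bound over subsets, with high probability
\[
\sum_{i\in B}\|(x_i)_V\|^2\lesssim d+|B|\log n\qquad\text{for all }B\subset[n]\text{ and all }V.
\]
For $B=\{i:\|(x_i)_V\|>T\}$, the left side is at least $|B|\log^2n$, so it absorbs the last term. Since all $\|U_i\|\le T$, we get, uniformly in $V$,
\begin{equation}\label{eq:out}
P_n[(1-\chi)J]\lesssim\eps^2 .
\end{equation}

Under $P_0$, the integrals of $(1-\chi)\dot L$ and $(1-\chi)\ddot L$ are $O(n^{-10})$. The same holds under $P_0$ and $P_*$ for $1-\chi$ times one or two test functions. Indeed, each is a tail integral of a polynomial against Gaussian laws of bounded dimension, mean and covariance.

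Next we bound the score when $\|U\|\le T$ and $x$ is arbitrary. With $\lambda_j=\log L_{\theta_j}$ and $p_j=w_jL_{\theta_j}/L$,
\[
\dot L/L=\sum_jp_j(\dot w_j/w_j+\dot\lambda_j).
\]
Let a superscript $\circ$ denote the value at $b=\dot b=0$. Lemma~\ref{lem:taylor} gives $(\dot L/L)^\circ=\Ot(\sum_l\eta^l|\dot s_l|)$. The explicit quadratic $\lambda_j$ satisfies
\[
|\lambda_j-\lambda_j^\circ|=\Ot(|b|)J,\qquad
|\dot\lambda_j-\dot\lambda_j^\circ|=\Ot(|\dot b|+|b||\dot s|)J,\qquad
|\dot w_j/w_j+\dot\lambda_j^\circ|=\Ot(|\dot s|).
\]
Also $|p_j-p_j^\circ|\le2\max_l|\lambda_l-\lambda_l^\circ|$. Therefore $|\dot L/L|=\Ot(\varrho)J$. By \eqref{eq:out},
\begin{equation}\label{eq:out2}
P_n[(1-\chi)\dot L/L]=\Ot(\eps^2\varrho),\qquad P_n[(1-\chi)G]=\Ot(\eps^2\delta).
\end{equation}

\paragraph{Inliers.} Consider the functions $\chi G$, $\chi(\dot L/L-G)$, $\chi(\ddot L/L-G_2)$ and $\chi(\dot L/L)^2$. Each has the form $f_\vartheta(U,O^\top x)$. Here the columns of $O$ are an orthonormal basis of $V$, and $\vartheta$ lists a bounded number of bounded parameters. The function $f$ is $n^{O(1)}$-Lipschitz in all its arguments, including $\vartheta$.

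Take a net of the pairs $(O,\vartheta)$ whose mesh is a sufficiently high power of $1/n$. It has $e^{O(d\log n)}$ points. With high probability $\max_i\|x_i\|\le n$. Hoeffding's inequality and a union bound then give, uniformly over these functions,
\begin{equation}\label{eq:net}
|(P_n-P_*)f|\lesssim\eps\sqrt{\log n}\,\|f\|_\infty+n^{-10}.
\end{equation}
Taking $f=\chi G$ and using \eqref{eq:out2} proves (i).

For (ii), Lemma~\ref{lem:taylor} gives $\|\chi(\dot L/L-G)\|_\infty=\Ot(\eta\delta)$. By \eqref{eq:net}, \eqref{eq:out2} and $\eps\lesssim\eta$,
\[
(P_n-P_*)[\chi\dot L/L]=(P_n-P_*)G+\Ot(\eta\delta\eps).
\]
Since $P_0\dot L=0$, Lemma~\ref{lem:taylor} also gives
\[
P_*[\chi\dot L/L]=P_0[\chi\dot L]-P_0\big[\chi\dot L(L-L_*)/L\big]=-\ip GF_0+\Ot(\eta\delta N+n^{-10}).
\]
Adding these two displays and the first bound in \eqref{eq:out2} proves (ii).

For (iii), we have $\ddot\ell=P_n[\ddot L/L-(\dot L/L)^2]$. When $\dot s=0$, the integrand equals
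\[
\sum_jp_j\ddot\lambda_j+\operatorname{Var}_{j\sim p}\dot\lambda_j\ge-O(|\dot b|^2)J .
\]
By \eqref{eq:out}, the part weighted by $1-\chi$ is at least $-O(\eps^2|\dot b|^2)$. Since $P_0\ddot L=0$, the argument for (ii) gives $P_n[\chi\ddot L/L]=\cR(G_2)+\Ot(\eta\delta(N+\eps))$. Finally, \eqref{eq:net} and Lemma~\ref{lem:taylor} give $P_n[\chi(\dot L/L)^2]=\|G\|_0^2+\Ot(\eta\delta^2)$. \qed

\subsection{Spectrum of the Noise: Proof of Lemma \ref{lem:rmt}}
We use the following universality theorem \cite[Section 2.2.1, unbounded case]{BvH}. Let $Z=Z_0+\sum_iZ_i$ be symmetric of size $d$, with $Z_0$ deterministic and the other $Z_i$ independent and centered. Let $Z^G$ be the Gaussian matrix with the same mean and entry covariance. Put
\[
\nu^2=\|\E(Z-Z_0)^2\|,\qquad
\nu_*^2=\sup_{\|e\|=\|f\|=1}\E\ip e{(Z-Z_0)f}^2,\qquad
R^2=\E\max_{i\ge1}\|Z_i\|^2 .
\]
If $R\log^3d\lesssim\nu$, then the expected Hausdorff distance between the spectra of $Z$ and $Z^G$ is $O(\nu_*\sqrt{\log d}+R^{1/6}\nu^{5/6}\log d)$.

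We apply this to $\Gamma$ and to the bordered matrix
\[
B=\begin{pmatrix}1&g^\top\\ g&\Gamma\end{pmatrix}.
\]
In both cases $\nu\asymp1$, $\nu_*=O(d^{-1/2})$ and $R=\Ot(\eps)$. So the Hausdorff distance tends to zero in probability.

The moments of $U$ under $P_*$ converge to those under $P_0$. Up to factors $1+o(1)$, therefore, $\Gamma^G$ is a GOE matrix with off-diagonal variance $1/d$, and $g^G\sim N(0,I/d)$. They are independent because odd moments of $x$ vanish. The GOE spectrum converges to $[-2,2]$ in Hausdorff distance. This gives the claims on $\|\Gamma\|$ and on its second eigenvalue. Conditionally on the $U_i$, the vector $g$ is Gaussian with covariance $(1+o(1))I/d$, so $\|g\|\to1$.

For fixed $\lambda>2$, the semicircle law shows that the Schur complement of $\lambda I-B^G$ satisfies
\[
\lambda-1-\ip{g^G}{(\lambda I-\Gamma^G)^{-1}g^G}\ \longrightarrow\ \lambda-1-\tfrac12\big(\lambda-\sqrt{\lambda^2-4}\big)>0 .
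\]
Hence $B^G\preceq(2+o(1))I$, and the same holds for $B$. Evaluating this inequality on the vector $(1,z)$ gives \eqref{eq:border}. \qed

\subsection{Approximate Orthogonality: Proof of Lemma \ref{lem:orth}}
Condition on the $U_i$. For any fixed weights $q_i$, Bernstein's inequality and a net of the sphere give, with probability at least $1-e^{-d}$,
\begin{equation}\label{eq:wish}
\Big\|\sum_iq_i(x_ix_i^\top-I)\Big\|\lesssim\sqrt{nd}\,\max_i|q_i| .
\end{equation}
Thus $\|\Gamma'\|=\Ot(1)$. The Gaussian vector $g'$ also has norm $\Ot(1)$.

Let $\Pi$ be the projection in $\R^n$ onto the span of $(\psi_{k-1}(U_i))_i$ and $(\psi_k(U_i))_i$. Then $g$ and $g'$ are functions of $\Pi\mathbf X$. For a diagonal matrix $Q$ with entries $\Ot(1)$, both $\|\Pi\mathbf X\|$ and $\|\Pi Q\mathbf X\|$ are $\Ot(\sqrt d)$. Replacing $\mathbf X$ by $(I-\Pi)\mathbf X$ therefore changes $\Gamma$ and $\Gamma'$ by $\Ot(\eps)$ in operator norm. The modified matrices are independent of $(g,g')$.

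The coordinate pairs of $(g,g')$ are independent and Gaussian, with variances $\Ot(1/d)$. Their covariance is
\[
P_n[\psi_{k-1}\psi_k]/(\sqrt\kappa\,d)=\Ot(\eta+n^{-1/2})/d,
\]
because $\psi_{k-1}\perp\psi_k$ under $P_0$. Apply the Hanson--Wright inequality to the modified matrices, with a union bound over $i,j$, and then undo the modification. We obtain
\begin{align*}
|\ip{g'}{\Gamma^ig}|&\le3^i\,\Ot(\eta+d^{-1/2}),\\
|\ip{\Gamma^ig}{\Gamma'\Gamma^jg}|&\le\Ot(1)\,d^{-1}|\tr(\Gamma'\Gamma^{i+j})|+3^{i+j}\,\Ot(\eta+d^{-1/2}).
\end{align*}

To bound the trace, condition instead on the $\sigma$-field $\mathcal F$ generated by all the data except the signs of the $S_i$. The matrix $\Gamma$ is $\mathcal F$-measurable, while $\xi_1$ is odd in $S$. Given $\mathcal F$, the signs are independent. Their means are $\Ot(\eta)$, since $L_*=1+\Ot(\eta)$ when $\|U\|\le T$.

The weights $\E[\xi_1(U_i)\mid\mathcal F]$ are thus $\Ot(\eta)$, and they do not depend on $\mathbf X$. By \eqref{eq:wish}, $\|\E[\Gamma'\mid\mathcal F]\|=\Ot(\eta)$. With high probability $\max_i\|x_i\|^2\le2d$, and then each sign changes $d^{-1}\tr(\Gamma'\Gamma^l)$ by at most $3^l\,\Ot((nd)^{-1/2})$. Hoeffding's inequality gives
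\[
d^{-1}|\tr(\Gamma'\Gamma^l)|\le3^l\,\Ot(\eta+d^{-1/2})\qquad\text{for all }l\le2\log n. \qed
\]

\section{Supplementary Results: Proof of Proposition \ref{prop:bench}}\label{app:bench}
We follow \cite{DWYZ}. On the first half of the sample, let $\widehat\Sigma$ be the average of $\frac12Y^2(XX^\top-I)$. Its mean is $\Sigma=\int\theta\theta^\top d\mu^*$, which has rank at most $k$.

With high probability, truncating at $|Y|\le T$ affects no sample. It changes the mean by $O(n^{-10})$. After truncation, the quadratic form of one summand at a unit vector satisfies Bernstein's moment condition with variance $O(1)$ and scale $O(T^2)$. A net of the sphere then gives, with high probability,
\[
\|\widehat\Sigma-\Sigma\|\lesssim\sqrt{d/n}+T^2d/n\lesssim\eps .
\]

Let $\Pi$ be the projection onto the top $k$ eigenvectors of $\widehat\Sigma$, and let $\mu'$ be the image of $\mu^*$ under $\Pi$. By Weyl's inequality,
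\[
W_1(\mu^*,\mu')^2\le\tr\big((I-\Pi)\Sigma(I-\Pi)\big)\le2k\|\widehat\Sigma-\Sigma\|\lesssim\eps .
\]

For a unit vector $e$, Gaussian integration by parts gives
\[
\E\big[Y^l\He_l(\ip Xe)\big]=l!\int\ip\theta e^l\,d\mu^* .
\]
A symmetric tensor on the $k$-dimensional range of $\Pi$ is determined by its values at a fixed finite set of unit vectors. The second half of the sample therefore estimates the moment tensors of $\mu'$ of orders $l\le2k-1$ with error $O_P(n^{-1/2})$. Among measures with at most $k$ atoms in the unit ball of that range, let $\widehat\mu$ be one whose moments are closest to these estimates.

If two measures with at most $k$ atoms in the unit ball have their first $2k-1$ moment tensors within $\delta$ of each other, then their $W_1$ distance is at most $C_k\delta^{1/(2k-1)}$ \cite{WY,DWYZ}. Hence $W_1(\widehat\mu,\mu')=O_P(n^{-1/(4k-2)})$. The triangle inequality completes the proof. \qed

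\end{document}
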